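# An interior-point method for generalized fractional programs with nearly square-root complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider generalized fractional programs, such as minimizing the largest of several ratios or the largest generalized eigenvalue of a matrix pair over a compact convex set. The problem is given in conic form, with logarithmically homogeneous self-concordant barriers of total parameter $m$. The denominators are positive and vary by at most a known factor $\kappa$, the objective is scaled to $[0,1]$, and a point near the analytic center of the feasible set is available. For ratios and eigenvalues, we compute an $\varepsilon$-optimal feasible point in $O(\sqrt m\,\omega\log(2\kappa/\varepsilon))$ Newton steps, where $\omega=(\log\kappa)^{o(1)}$ depends on $\kappa$ alone. For an arbitrary ordering cone the same bound holds with $m\kappa$ in place of $\kappa$. The earlier bounds known to us are either linear in $m$ in the worst case or contain a product of two logarithms. A second method has an error bound that contracts by a factor $1-\Omega(1/\sqrt m)$ per iteration, independently of the data, at the price of a larger data-dependent prefactor.

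## 1. Introduction

Path-following methods solve a convex program to accuracy $\varepsilon$ in $O(\sqrt m\log(1/\varepsilon))$ Newton steps, where $m$ is the parameter of a self-concordant barrier [12]. Freund and Jarre [5] developed such a method for minimizing a single ratio over a convex set. Their main theorem states that the area of a planar set containing the projections of the optimal points shrinks by the factor $1-1/(80m)$ per step. They also pointed to two extensions: a rate depending on $\sqrt m$, and objectives that are the maximum of several ratios. Each extension has been carried out separately. The purpose of this paper is to obtain both at once.

### 1.1. The problem

Let $H\subset\mathbb R^n$ and $K\subset\mathbb R^p$ be closed, pointed convex cones with nonempty interiors, and write $u\preceq v$ for $v-u\in K$. Let $A,B:\mathbb R^n\to\mathbb R^p$ be linear. The *generalized fractional program* is

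$$
\underset{x\in H\setminus\{0\}}{\text{minimize}}\quad \rho(x):=\min\{t\mid Ax\preceq tBx\}. \tag{1.1}
$$

We assume that a vector $c$ with $c^Tx>0$ on $H\setminus\{0\}$, an interior point $e$ of $K$, and a number $\kappa\ge1$ are known such that

$$
(c^Tx)\,e\preceq Bx\preceq\kappa\,(c^Tx)\,e\quad\text{and}\quad 0\preceq Ax\preceq Bx\qquad\text{for all }x\in H. \tag{1.2}
$$

The second condition fixes the scale, so that $0\le\rho\le1$. If only $-\beta Bx\preceq Ax\preceq\beta Bx$ is known, one replaces $A$ by $(A+\beta B)/(2\beta)$. The cones $H$ and $K$ carry barriers with parameters $m_H$ and $m_K$, and $m:=m_H+m_K$.

### 1.2. Applications

Let $\mathcal S$ be a compact convex set with nonempty interior, and let $H$ be the cone generated by the points $x=(u,1)$, $u\in\mathcal S$. A self-concordant barrier for $\mathcal S$ yields a logarithmically homogeneous one for $H$ whose parameter has the same order [7, 12]. Affine functions of $u$ become linear functions of $x$.

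First, consider the multifractional program

$$
\underset{u\in\mathcal S}{\text{minimize}}\ \ \max_{1\le j\le p}\frac{a_j(u)}{b_j(u)} \tag{1.3}
$$

with affine $a_j,b_j$ and $1\le b_j\le\kappa$ on $\mathcal S$. Here $K=\mathbb R^p_+$, $m_K=p$, $e=(1,\dots,1)^T$, and $c^Tx$ is the last component of $x$.

Second, let $K$ be the cone of positive semidefinite $l\times l$ matrices and let $e=I$. Then (1.1) asks for the minimum of the largest generalized eigenvalue of an affine pair $(A(u),B(u))$ with $I\preceq B(u)\preceq\kappa I$ on $\mathcal S$. Here $m_K=l$.

Third, the problem of [5] is to minimize $u_2/u_1$, where $u_1,u_2\ge0$ and $u_1+u_2>0$ on $\mathcal S$. This is equivalent to minimizing $u_2/(u_1+u_2)$. With $K=\mathbb R_+$, $e=1$, $Ax=x_2$, and $Bx=c^Tx=x_1+x_2$, condition (1.2) holds with $\kappa=1$.

### 1.3. Earlier bounds and new bounds

A single ratio can be made convex by the transformation of Charnes and Cooper [2]. Freund, Jarre and Schaible [7] showed that the $\sqrt m$ rate of convex programming then applies. This transformation is not available for several denominators.

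Methods of centers for several ratios and for generalized eigenvalues were proposed in [6] and [1]. Polynomial bounds for general cones are due to Nesterov and Nemirovskii [13] and to Nemirovski [9, 10]. To our knowledge, the best of these bounds has order $\sqrt{m\,m_K}$ times a logarithm of the accuracy and the data. It is thus linear in $m$ when $m_K$ is comparable with $m$. Alternatively, one can solve a sequence of convex programs, chosen by a Dinkelbach-type rule [3] or by bisection on $t$. Bisection keeps the factor $\sqrt m$, but multiplies the logarithmic cost of each convex program by $\log(1/\varepsilon)$.

Our main result, Theorem 4.2, is the bound

$$
O\big(\sqrt m\;\omega\,\log(2\chi\kappa/\varepsilon)\big),\qquad \omega=\exp O\big(\sqrt{\ln D\,\ln\ln D}\big),\quad D=\max\{32,\,4\log_2(\chi\kappa)\}, \tag{1.4}
$$

on the number of Newton steps, counted from a point near the analytic center of the feasible set. The constant $\chi$ equals $1$ in all three applications above and is never larger than $m_K$. In those applications $\omega$ is independent of $m$, of $\varepsilon$, and of the number of ratios, and it grows more slowly than every power of $\log\kappa$. If $\log\kappa$ is bounded by a polynomial in $m_K$, then (1.4) replaces the factor $\sqrt{m_K}$ by $m_K^{o(1)}$. For a single ratio, $\omega$ is an absolute constant and we recover the known $\sqrt m$ rate.

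Theorem 5.2 adds the bound $O(\sqrt m\,(\log(m/\varepsilon)+m_K\log2\kappa))$, which is preferable for very small $\varepsilon$.

The main method moves on a two-parameter surface of centers and searches recursively for medians of the optimal barrier value. Surfaces of centers were used before in [10, 14]. Comparing an unknown optimum with a median in order to discard half of the remaining work is the idea of Megiddo's parametric search [8].

### 1.4. Outline

Section 2 collects facts about barriers. Section 3 describes the method and bounds the cost of its elementary moves, and Section 4 proves (1.4). Section 5 treats the second method. Section 6 shows that the classical path of centers can have length of order $m\log\kappa$. Section 7 contains concluding remarks.

### 1.5. Notation

We set $M_t:=tB-A$. The optimal value of (1.1) is $t_{\rm opt}$, and $x_{\rm opt}$ is an optimal solution with $c^Tx_{\rm opt}=1$; it exists by compactness. The interior of a set $C$ is $C^\circ$, and the length of an interval $J$ is $|J|$. A *Newton step* comprises a bounded number of evaluations of the barriers and their first two derivatives, and of linear solves with the resulting Hessians. Arithmetic is exact, and all constants in $O(\cdot)$ are absolute.

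## 2. Barrier functions and basic assumptions

### 2.1. Known results

The facts in this subsection can be found in [11, Chapter 4] and [12, Chapter 2].

#### 2.1.1. Local norms

Let $f$ be self-concordant on an open convex domain, with positive definite Hessian, and let $f$ tend to infinity at the boundary. Write $\|h\|_x=(h^Tf''(x)h)^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. If $r=\|x'-x\|_x<1$, then $x'$ lies in the domain and

$$
(1-r)\|h\|_x\le\|h\|_{x'}\le\frac{\|h\|_x}{1-r}\quad\text{for all }h, \tag{2.1}
$$

$$
\|f'(x')-f'(x)\|_x^*\le\frac r{1-r},\qquad (f'(x')-f'(x))^T(x'-x)\ge\frac{r^2}{1+r}. \tag{2.2}
$$

#### 2.1.2. Newton's method

If $f$ is bounded below, it has a unique minimizer $x_f$. If the *decrement* $\lambda=\|f'(x)\|_x^*$ is less than $1$, then

$$
\|x-x_f\|_x\le\frac\lambda{1-\lambda},\qquad f(x)-f(x_f)\le-\lambda-\ln(1-\lambda), \tag{2.3}
$$

and a Newton step leads to a point with decrement at most $\lambda^2/(1-\lambda)^2$.

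We call $x$ *centered* for $f$ if $\lambda\le1/16$. A centered point satisfies $\|x-x_f\|_x\le1/15$ and $f(x)-f(x_f)\le1/100$. If $\lambda\le1/5$, one Newton step gives a centered point. From any $x$ in the domain, the damped Newton method finds a centered point in $O(1+f(x)-f(x_f))$ steps.

#### 2.1.3. Barriers for cones

The gradient of a barrier with parameter $m$ has dual local norm at most $\sqrt m$. Let $\Phi$ be a self-concordant barrier for $K$ with $\Phi(\tau s)=\Phi(s)-m_K\ln\tau$. Then $m_K\ge1$, and for $s\in K^\circ$ and $y=-\Phi'(s)$,

$$
y^Ts=\|s\|_s^2=m_K,\qquad \|v\|_s\le y^Tv\ \ (v\in K),\qquad \pm v\preceq\|v\|_s\,s\ \ (v\in\mathbb R^p). \tag{2.4}
$$

In particular, $\Phi$ is nonincreasing with respect to $\preceq$. Writing $2v=(u+v)-(u-v)$, we also obtain

$$
\|v\|_s\le y^Tu\qquad\text{whenever}\quad -u\preceq v\preceq u. \tag{2.5}
$$

### 2.2. Basic assumptions

Besides (1.2), we assume that logarithmically homogeneous self-concordant barriers $F$ for $H$ and $\Phi$ for $K$ are given. We fix $\chi\ge1$ such that

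$$
-\Phi'(s+u)^Tv\le-\chi\,\Phi'(s)^Tv\qquad\text{for all } s\in K^\circ,\ u,v\in K. \tag{2.6}
$$

For $-\sum_j\ln s_j$ and $-\ln\det s$ we take $\chi=1$, since inversion reverses order. The value $\chi=m_K$ is always admissible. Indeed, with $\beta=-\Phi'(s)^Tv$, (2.4) gives $v\preceq\beta s\preceq\beta(s+u)$, and so the left side of (2.6) is at most $\beta m_K$.

Finally, we assume that a point $x^{(0)}$ centered for $m\,c^Tx+F(x)$ is given. Finding it is a standard convex centering problem for the feasible set $\{x\in H\mid c^Tx=1\}$. By (2.4), applied to $F$, we have $|m\,c^Tx+F'(x^{(0)})^Tx|\le-F'(x^{(0)})^Tx/16$ for $x\in H$. Therefore

$$
c^Tx^{(0)}\le2,\qquad -F'(x^{(0)})^Tx\le2m\,c^Tx\quad\text{for all }x\in H. \tag{2.7}
$$

## 3. A recursive method of centers

### 3.1. A surface of centers

For $t\in[0,1]$ and a *level* $\ell\in\mathbb R$, put $\mu=2^{-\ell}$ and

$$
f_{t,\ell}(x):=m\mu\,c^Tx+F(x)+\Phi(M_tx+e).
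$$

The domain contains all sufficiently small $x\in H^\circ$, even if $t<t_{\rm opt}$. Since $M_tx+e\preceq(1+\kappa c^Tx)e$, the two barrier terms are bounded below by a constant minus $m\ln(1+\kappa c^Tx)$. Hence $f_{t,\ell}$ has a unique minimizer $x(t,\ell)$. We denote the minimum value by $V_\ell(t)$. A point centered for $f_{t,\ell}$ is said to be *centered at* $(t,\ell)$.

With $x=x(t,\ell)$ and $y=-\Phi'(M_tx+e)$, the optimality condition is

$$
m\mu\,c=-F'(x)+M_t^Ty. \tag{3.1}
$$

Multiplying by $x$ and using (2.4), we find

$$
y^Te=m(1-\alpha),\qquad\text{where}\quad\alpha:=\mu\,c^Tx\in(0,1). \tag{3.2}
$$

The partial derivatives of $V_\ell(t)$ with respect to $t$ and $\ell$ are $-y^TBx$ and $-m\alpha\ln2$. By (1.2) and (3.2), they lie in $[-\kappa m2^\ell,0]$ and $[-m,0]$, respectively. Thus $V_\ell$ is nonincreasing. Its *variation* $\operatorname{var}_\ell(J):=V_\ell(a)-V_\ell(b)$ on $J=[a,b]$ satisfies

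$$
\operatorname{var}_\ell(J)\le\kappa m2^\ell|J|,\qquad \operatorname{var}_{\ell+r}(J)\le\operatorname{var}_\ell(J)+mr\quad(r\ge0). \tag{3.3}
$$

### 3.2. The method

With $D$ as in (1.4), set

$$
d:=\Big\lceil\sqrt{\ln D/\ln\ln D}\,\Big\rceil,\quad k:=\lceil D^{1/d}\rceil,\quad R:=k^d,\quad q:=\lceil2\log_2R\rceil+1,\quad\eta:=1+\frac mR .
$$

Then $k\ge2$ and $R\ge D$, so that

$$
R\ge32,\qquad\chi\kappa\le2^{R/4},\qquad R\le2^{R/4-3}. \tag{3.4}
$$

The method is formulated with three notions.

* A *base* is a pair $(J,\ell)$, where $J\subseteq[0,1]$ is a closed interval with $\operatorname{var}_\ell(J)\le\eta$ and $|J|\le2^{R-\ell}$. It is stored together with a point centered at $(\min J,\ell)$.
* A *probe of depth* $r\ge0$ from this base computes a point centered at $(t,\ell+r)$ for a given $t\in J$. Whenever a base is changed, its stored point is renewed by a probe from the old base.
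* A *test at level* $\ell^+$ is any rule that, given $t$ and a point centered at $(t,\ell^+)$, answers "left" or "right". To *cut* $J=[a,b]$ at $t\in(a,b)$, we probe $(t,\ell^+)$, apply the test, and keep $[a,t]$ or $[t,b]$ accordingly. A cut at $t\notin(a,b)$ does nothing. The answers need not be consistent with one another.

We will show that a probe of depth $r$ costs $O(\sqrt m\,(1+r))$ steps. Plain bisection with a test $R$ levels away from the base would therefore cost $O(\sqrt m\,R)$ steps per bit. The following procedure needs far fewer of these expensive tests. It chooses its cuts so that they either shorten $J$ by many bits or nearly halve the variation at an intermediate level. Repeated halving allows the base to move to that level.

**Algorithm 3.1.** (Search of order $j$, where $0\le j\le d$.)

The input is a base $(J,\ell)$ and a test $T$ at level $\ell^+:=\ell+k^j$, such that $|J|\le2^{R-\ell^+}$.

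If $j=0$, cut $J$ at its midpoint with $T$ and return $J$. Otherwise put $r:=k^{j-1}$, and perform *epochs* until either $k$ epochs have ended in step 4 or $\ell=\ell^+$. An epoch consists of at most $q$ *rounds* of the following steps.

1) Probe both endpoints of $J=[a,b]$ at level $\ell+r$. Let $v$ be the mean of the values of $f_{a,\ell+r}$ and $f_{b,\ell+r}$ at the respective points obtained.

2) Run the search of order $j-1$ on a copy of the base $(J,\ell)$. Use the test at level $\ell+r$ that answers "right" at $(t,\bar x)$ if and only if $f_{t,\ell+r}(\bar x)\ge v$. Let $[a',b']$ be the result.

3) Cut $J$ with $T$ at $a'$ and then at $b'$.

4) If now $J=[a',b']$, end the epoch.

5) If this was round $q$ of the epoch, set $\ell:=\ell+r$ and end the epoch.

After the last epoch, if $\ell=\ell^+$, cut $J$ with $T$ at its current midpoint $k^j$ times. Return $J$.

**Algorithm 3.2.** (Interior-point method for (1.1).)

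0) Put $\ell_i:=(i-1)R/2+3$ for $i\ge0$, and $I_0:=[0,1]$. From $x^{(0)}$, compute a point centered at $(0,\ell_0)$.

For $i=0,1,\dots$, do:

1) Put $\mu_i:=2^{-\ell_i-R}$. Run the search of order $d$ on a copy of the base $(I_i,\ell_i)$. Use the test that answers "left" at $(t,\bar x)$ if and only if $\mu_ic^T\bar x\ge1/2$. Let $[a',b']$ be the result.

2) Set $I_{i+1}:=I_i\cap[a'-3\mu_i,\ b'+2\mu_i]$, and pass to the base $(I_{i+1},\ell_{i+1})$.

3) If $b'+2\mu_i<\max I_i$, let $x^{(i+1)}$ be the point that was tested at $b'$. Otherwise set $x^{(i+1)}:=x^{(i)}$.

That all pairs used as bases really are bases will be shown in Section 4.

### 3.3. Properties

We begin with the meaning of the test in Algorithm 3.2.

**Lemma 3.3.** *Let $\bar x$ be centered at $(t,\ell)$, and put $\mu=2^{-\ell}$ and $\bar\alpha=\mu c^T\bar x$. Then $\bar\alpha\le11/10$. If $\bar\alpha\ge1/2$, then $\rho(\bar x)\le t+2\mu$. Otherwise $t_{\rm opt}\ge t-3\mu$.*

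*Proof.* The last two terms of $f_{t,\ell}$ form a barrier with parameter $m$, and so

$$
\|m\mu c\|_{\bar x}^*\le\sqrt m+1/16. \tag{3.5}
$$

Since $\|\bar x-x(t,\ell)\|_{\bar x}\le1/15$, we get $|\bar\alpha-\alpha|\le1/10$. This proves the first claim.

If $\bar\alpha\ge1/2$, then $e\preceq2\mu B\bar x$ by (1.2). Hence $M_{t+2\mu}\bar x\succeq M_t\bar x+e\succeq0$.

If $\bar\alpha<1/2$, then $y^Te\ge2m/5$ by (3.2). We may assume $t>t_{\rm opt}$. Multiplying (3.1) by $x_{\rm opt}$ gives

$$
m\mu\ge y^TM_tx_{\rm opt}\ge(t-t_{\rm opt})\,y^TBx_{\rm opt}\ge\tfrac25m\,(t-t_{\rm opt}).\qquad\square
$$

The next lemma concerns the standard auxiliary path. That this path can be followed at a cost close to the square root of the initial gap is due to Dvurechensky and Nesterov [4]; see also the length estimates in [15]. We prove the form that we need.

**Lemma 3.4.** *Let $f$ be as in Section 2.1, with minimizer $x_f$. Let $\bar x$ be a point of its domain, and set*

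$$
\Delta:=f(\bar x)-f(x_f),\qquad E:=f'(\bar x)^T(\bar x-x_f).
$$

*For every $\xi\in(0,1]$, a centered point can be computed from $\bar x$ in $O\big(1+\sqrt{\Delta\ln(1/\xi)}+\sqrt{\xi E}\big)$ Newton steps.*

*Proof.* Let $g=f'(\bar x)$, which we may assume nonzero, and let $f_\tau(x)=f(x)-\tau g^Tx$ for $\tau\in[0,1]$. As a convex combination of $f_0$ and $f_1$, this function is bounded below. Its minimizer $x(\tau)$ runs from $x(0)=x_f$ to $x(1)=\bar x$. Put $\sigma(\tau)=\|g\|^*_{x(\tau)}$. Differentiating $f'(x(\tau))=\tau g$ shows that $g^Tx(\tau)$ and $f(x(\tau))$ have derivatives $\sigma^2$ and $\tau\sigma^2$. Thus $\int_0^1\sigma^2\,d\tau=E$ and $\int_0^1\tau\sigma^2\,d\tau=\Delta$. The Cauchy–Schwarz inequality on $[0,\xi]$ and on $[\xi,1]$ yields

$$
\int_0^1\sigma\,d\tau\le\sqrt{\xi E}+\sqrt{\Delta\ln(1/\xi)}. \tag{3.6}
$$

Start with $x=\bar x$ and $\tau=1$. Given $x$ centered for $f_\tau$, set $\tau'=\max\{0,\tau-1/(8\|g\|_x^*)\}$ and take a Newton step for $f_{\tau'}$. For every $\tau''\in[\tau',\tau]$, the decrement of $f_{\tau''}$ at $x$ is at most $3/16<1/5$. Hence the new point is centered for $f_{\tau'}$. Moreover, $\|x(\tau'')-x\|_x\le1/4$ by (2.3), and so $\sigma(\tau'')\ge\frac34\|g\|_x^*$ by (2.1). Every step with $\tau'>0$ therefore accounts for at least $3/32$ of the integral (3.6). $\square$

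**Theorem 3.5.**

a) *A probe of depth $r$ can be carried out in $O(\sqrt m\,(1+r))$ Newton steps.*

b) *Step 0 of Algorithm 3.2 can be carried out in $O(\sqrt m)$ Newton steps.*

*Proof.* a) Let $([a,b],\ell)$ be the base, $\bar x$ its stored point, and $t=a+\delta\in[a,b]$. We first move from $(a,\ell)$ to $(t,\ell)$. Put

$$
\bar s=M_a\bar x+e,\qquad \tilde s=M_t\bar x+e=\bar s+\delta B\bar x .
$$

Since $\tilde s\succeq\bar s$, the point $\bar x$ lies in the domain of $f:=f_{t,\ell}$, and

$$
\Delta:=f(\bar x)-V_\ell(t)\le f_{a,\ell}(\bar x)-V_\ell(t)\le\eta+1.
$$

If $m\le R$, then $\Delta\le3$, and $O(1)$ damped Newton steps suffice. Assume now that $m>R$, so that $\Delta\le3m/R$. To apply Lemma 3.4 we have to bound $E$. Set

$$
x=x(t,\ell),\quad s=M_tx+e,\quad \bar z=-F'(\bar x),\quad\bar y=-\Phi'(\bar s),\quad P=\bar z^Tx+\bar y^Ts,\quad Q=\delta\,\bar y^TBx .
$$

Let $\bar\alpha=\mu c^T\bar x$ and $\alpha=\mu c^Tx$, and let $\|\cdot\|$ be the local norm of $f_{a,\ell}$ at $\bar x$. We use the inequality $|f_{a,\ell}'(\bar x)^Th|\le\|h\|/16$ for two directions $h$.

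For $h=\bar x$ we have $M_ah=\bar s-e$. By (2.4),

$$
f_{a,\ell}'(\bar x)^Th=m\bar\alpha-m+\bar y^Te,\qquad\|h\|\le m+\bar y^Te .
$$

Hence $\bar y^Te\le2m$. Since $c^Tx\le2^\ell$ and $\delta\le2^{R-\ell}$, (1.2) gives $Q\le2m\kappa2^R$.

For $h=x-\bar x$ we have $M_ah=s-\bar s-\delta Bx$. By (2.4) again,

$$
f_{a,\ell}'(\bar x)^Th=m(\alpha-\bar\alpha)+m-P+Q,\qquad\|h\|\le P+Q+m .
$$

Hence $P\le2m+Q+(P+Q+m)/16$, which implies $P\le3m+2Q\le7m\kappa2^R$.

Now $M_t(x-\bar x)=s-\tilde s$, and therefore

$$
E=f'(\bar x)^T(\bar x-x)=m(\bar\alpha-\alpha)-m+\bar z^Tx-\Phi'(\tilde s)^Ts. \tag{3.7}
$$

From $\bar\alpha\le11/10$, (2.6) and (3.4), we obtain $E\le m+\chi P\le8m\chi\kappa2^R\le m4^R$. Lemma 3.4 with $\xi=4^{-R}$ gives a point centered at $(t,\ell)$ in $O(\sqrt m)$ steps.

It remains to raise the level. By (3.5), multiplying $\mu$ by a factor in $[1-1/(10\sqrt m),1]$ leaves the decrement of a centered point below $1/5$, so one Newton step recenters it. Level $\ell+r$ is thus reached in $O(1+\sqrt m\,r)$ further steps.

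b) Here $t=0$, and $\mu=2^{R/2-3}\ge32\kappa$ by (3.4). Take $\bar x=x^{(0)}/\mu$, and define $x,s,\tilde s,\bar z,\alpha,\bar\alpha$ as above. By (2.7), $\bar\alpha\le2$ and $\bar z^Tx\le2m$. By (1.2), $\tilde s=e-A\bar x\succeq e/2$. Hence $\bar x$ lies in the domain of $f_{0,\ell_0}$, and $s\preceq e\preceq2\tilde s$. The identity (3.7) gives $E\le5m$, and we apply Lemma 3.4 with $\xi=1$. $\square$

## 4. Convergence analysis

We first analyze the search. The result holds for every test, which is what makes the recursion possible.

**Theorem 4.1.** *The search of order $j$ is well defined. Its output arises from the input interval by cuts with $T$, and is shorter by at least the factor $2^{k^j}$. The search takes $O\big(\sqrt m\,k^{j+1}(2q)^j\big)$ Newton steps.*

*Proof.* We use induction on $j$. The case $j=0$ follows from Theorem 3.5. Let $j\ge1$.

Consider a round that starts from a base $(J,\ell)$ with $J=[a,b]$. Since $\ell+r\le\ell^+$, we have $|J|\le2^{R-\ell-r}$, so the call in step 2 is admissible. After step 3 the interval is one of $[a,a']$, $[a',b']$, $[b',b]$, and it has positive length. As $V_\ell$ is monotone, it still forms a base with $\ell$.

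If the new interval is $[a',b']$, then by induction it is shorter than $J$ by at least the factor $2^r$.

For the other two cases, let $\bar v$ be the mean of $V_{\ell+r}(a)$ and $V_{\ell+r}(b)$. The value at a centered point exceeds the minimum by at most $1/100$, so $\bar v\le v\le\bar v+1/100$. If the new interval is $[a,a']$, then $a'>a$, and the test of step 2 answered "right" at $a'$. Hence $V_{\ell+r}(a')\ge\bar v-1/100$. If it is $[b',b]$, that test answered "left" at $b'$, and $V_{\ell+r}(b')\le\bar v+1/100$. In both cases

$$
\operatorname{var}_{\ell+r}(J_{\rm new})\le\tfrac12\operatorname{var}_{\ell+r}(J)+\tfrac1{100}. \tag{4.1}
$$

At the start of an epoch, (3.3) together with $m\le\eta R$ and $r\le R/2$ gives

$$
\operatorname{var}_{\ell+r}(J)\le\eta+mr\le\eta R^2 .
$$

If the epoch ends in step 5, then (4.1) applied in each of its $q$ rounds. The variation at level $\ell+r$ is then at most $2^{-q}\eta R^2+1/50\le\eta$. Thus step 5 produces a base, and the search is well defined.

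There are fewer than $2k$ epochs, since at most $k$ end in step 4, at most $k$ end in step 5, and the loop stops when either count reaches $k$. If $k$ epochs end in step 4, the length has decreased by at least the factor $2^{kr}=2^{k^j}$. Otherwise $\ell=\ell^+$, and the final midpoint cuts achieve this factor.

Let $N_j$ be the largest cost of a search of order $j$. There are at most $2kq$ rounds. Each consists of one recursive call and at most seven probes of depth at most $k^j$. The final cuts need at most $2k^j$ probes, all of depth zero. By Theorem 3.5, there is an absolute constant $C$ with

$$
N_0\le C\sqrt m,\qquad N_j\le2kq\,\big(N_{j-1}+C\sqrt m\,k^j\big).
$$

The numbers $n_j:=N_j/(\sqrt m\,k^j)+2Ck$ satisfy $n_0\le3Ck$ and $n_j\le2q\,n_{j-1}$. Hence $N_j\le3C\sqrt m\,k^{j+1}(2q)^j$. $\square$

We can now prove the main result.

**Theorem 4.2.** *Under (1.2) and the assumptions of Section 2.2, Algorithm 3.2 generates points $x^{(i)}\in H^\circ$ and intervals $I_i$ such that*

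$$
\min I_i\le t_{\rm opt}\le\rho(x^{(i)})\le\max I_i,\qquad|I_i|\le2^{-iR/2}. \tag{4.2}
$$

*For each $\varepsilon\in(0,1)$, it finds a point with $\rho(x^{(i)})\le t_{\rm opt}+\varepsilon$ within*

$$
O\big(\sqrt m\;\omega\,\log(2\chi\kappa/\varepsilon)\big)
$$

*Newton steps. Here $\omega:=k(2q)^d$ depends only on $D=\max\{32,4\log_2(\chi\kappa)\}$, and*

$$
\omega\le\exp\big((2+o(1))\sqrt{\ln D\,\ln\ln D}\,\big)=D^{o(1)}\qquad(D\to\infty).
$$

*Proof.* Relation (4.2) holds for $i=0$ because $0\le\rho\le1$. Suppose it holds for $i$. Then $2^{\ell_i}|I_i|\le2^{3-R/2}\le1$, and (3.3) and (3.4) give

$$
\operatorname{var}_{\ell_i}(I_i)\le\kappa m\,2^{3-R/2}\le m\,2^{3-R/4}\le m/R .
$$

So $(I_i,\ell_i)$ is a base and an admissible input for the search of order $d$.

By Theorem 4.1, either $a'=\min I_i$ or the test answered "right" at $a'$. Likewise, either $b'=\max I_i$ or it answered "left" at $b'$. Lemma 3.3 now gives the first part of (4.2) for $i+1$. Since $\mu_i=2^{-(i+1)R/2}/8$, we also have

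$$
|I_{i+1}|\le2^{-R}|I_i|+5\mu_i\le\big(2^{-R/2}+\tfrac58\big)2^{-(i+1)R/2}\le2^{-(i+1)R/2}.
$$

This proves (4.2).

Accuracy $\varepsilon$ is reached after $\lceil(2/R)\log_2(1/\varepsilon)\rceil$ iterations. By Theorems 3.5 and 4.1, each costs $O(\sqrt m\,\omega R)$ steps, and step 0 costs $O(\sqrt m)$. The total is $O(\sqrt m\,\omega\,(R+\log(1/\varepsilon)))$. The quantity $dD^{-1/d}$ is bounded for $D\ge32$, so

$$
R\le D(1+D^{-1/d})^d=O(D)=O(\log2\chi\kappa).
$$

Finally, $\ln k\le\ln2+(\ln D)/d$ and $\ln(2q)=\ln\ln D+O(1)$. The choice of $d$ gives the estimate for $\omega$. $\square$

## 5. A rate independent of the data

The contraction factor in [5] depends only on the barrier parameter, whereas the rate in Theorem 4.2 depends weakly on $\kappa$. In this section we move that dependence into a prefactor. The method is a variant of the method of centers. The device of adding a weighted barrier for the denominators comes from Nemirovski [9, 10]; we use the weight $m$.

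Put $\theta=m(1+m_K)$. For $t_{\rm opt}<t\le2$, define

$$
G(x,s):=\theta\,c^Tx+F(x)+m\,\Phi(Bx)+\Phi(s),\qquad\psi_t(x):=G(x,M_tx).
$$

The domain of $\psi_t$ contains the points of $H^\circ$ near $x_{\rm opt}$, and $\psi_t$ is bounded below as in Section 3.1. Let $x[t]$ be its minimizer and $U(t)$ its minimum. Homogeneity gives $c^Tx[t]=1$.

For $w=(x,s)\in H^\circ\times K^\circ$, let $y=-\Phi'(s)$ and $\gamma(w):=y^TBx$. If $(u,v)$ has local norm $r$ with respect to $G$ at $w$, then $\|Bu\|_{Bx}\le r/\sqrt m$. By (2.4) and (2.5),

$$
\pm Bu\preceq\frac r{\sqrt m}Bx,\qquad|y^TBu|\le\frac{r\,\gamma(w)}{\sqrt m},\qquad\|Bu\|_s\le\frac{r\,\gamma(w)}{\sqrt m}. \tag{5.1}
$$

**Algorithm 5.1.** (Weighted method of centers.)

0) Set $t=2$, and compute $\bar x$ at which $\psi_t$ has decrement at most $10^{-4}$.

Repeat:

1) With $\bar w=(\bar x,M_t\bar x)$, find the vector $h$ that minimizes $\|(h,M_th-B\bar x)\|_{\bar w}$. Let $\sigma$ be the minimum.

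2) Set $\delta=0.01/(\sigma+\gamma(\bar w)/\sqrt m)$ and $t'=t-\delta$.

3) Take two Newton steps for $\psi_{t'}$ from $\tilde x=\bar x+\delta h$. Replace $\bar x$ by the result and $t$ by $t'$.

**Theorem 5.2.** *Under the assumptions of Theorem 4.2, step 0 takes $O(\sqrt{m\,m_K}\log2\kappa)$ Newton steps, and each iteration takes $O(1)$. There is an absolute constant $C$ such that after $N$ iterations $\bar x\in H^\circ$ and*

$$
\rho(\bar x)-t_{\rm opt}\le m\,(2\kappa)^{m_K}\exp\Big(-\frac N{C\sqrt m}\Big).
$$

*Proof.* For step 0, apply Lemma 3.4 to $\psi_2$ at $\bar x=x^{(0)}/c^Tx^{(0)}$. For $x=x[2]$, (2.7) and (1.2) give $-F'(\bar x)^Tx\le4m$, $Bx\preceq\kappa B\bar x$, and $M_2x\preceq2\kappa M_2\bar x$. Hence $E=O(\kappa\theta)$. Convexity of $F$ and monotonicity of $\Phi$ give $\Delta=O(\theta\ln2\kappa)$. Take $\xi=1/\kappa$ and add two Newton steps.

Next consider one iteration. Unmarked norms are local norms of $G$ at $\bar w$. For $\tilde w=(\tilde x,M_{t'}\tilde x)$ we have

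$$
\tilde w-\bar w=\delta\,(h,M_th-B\bar x)-(0,\delta^2Bh),
$$

so $\|\tilde w-\bar w\|\le0.011$ by (5.1). Thus $\tilde x$ lies in the domain of $\psi_{t'}$, and $t'>t_{\rm opt}$.

For a direction $z=(u,M_{t'}u)=(u,M_tu)-(0,\delta Bu)$, (5.1) gives $\|(u,M_tu)\|\le1.01\|z\|$, and then $|G'(\bar w)^Tz|\le0.0102\|z\|$. By (2.1) and (2.2), the decrement of $\psi_{t'}$ at $\tilde x$ is at most $0.023$. Two Newton steps bring it below $10^{-4}$, so the algorithm is well defined.

Write $x=x[t]$, $x'=x[t']$, $w=(x,M_tx)$, and $w'=(x',M_{t'}x')$. Let $y,y'$ and $\gamma,\gamma'$ be the corresponding quantities, and set

$$
r:=\|w'-w\|_w,\qquad\beta:=\delta\gamma/\sqrt m .
$$

By (2.1) and (2.3), $\|w-\bar w\|\le2\cdot10^{-4}$ and $\|w'-\bar w\|\le0.04$. Hence $r\le1/8$. With $u=x'-\bar x$, we have

$$
w'-\bar w=(u,M_tu-\delta B\bar x)-(0,\delta Bu).
$$

The definition of $\sigma$ and (5.1) therefore give $\delta\sigma\le1.01\|w'-\bar w\|\le2r+0.001$. Also $y^TB\bar x\ge0.99\,\gamma(\bar w)$ by (2.2) and (2.4), and $Bx\succeq0.99\,B\bar x$ by (5.1). Thus $\gamma(\bar w)\le2\gamma$. The choice of $\delta$ now implies

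$$
\beta+r\ge1/250. \tag{5.2}
$$

We show that the potential $\Pi(t):=130\,U(t)/\sqrt m+\sqrt m\ln\gamma$ increases by at least $\beta+r$. With $u=x'-x$,

$$
w'-w=(u,M_tu-\delta Bx')=(u,M_{t'}u-\delta Bx).
$$

The optimality of $x$ and $x'$ therefore gives

$$
G'(w)^T(w'-w)=\delta\,y^TBx',\qquad G'(w')^T(w'-w)=\delta\,y'^TBx .
$$

By (5.1), $Bx'\succeq(1-r/\sqrt m)Bx$. Convexity yields $U(t')-U(t)\ge\delta\,y^TBx'\ge\delta\gamma/2$, and (2.2) yields

$$
\delta\gamma'\ge\Big(1-\frac r{\sqrt m}\Big)\delta\,y'^TBx\ge\Big(1-\frac r{\sqrt m}\Big)^2\Big(\delta\gamma+\frac{r^2}2\Big).
$$

Since $\sqrt m\ln(1+b/\sqrt m)\ge\ln(1+b)$ for $b\ge0$, it follows that

$$
\Pi(t')-\Pi(t)\ge65\beta+\ln\Big(1+\frac{r^2}{2\beta}\Big)-3r\ge\beta+r. \tag{5.3}
$$

The last inequality is clear if $r\le16\beta$. Otherwise the logarithm is at least $\ln(1+8r)\ge4r$.

It remains to bound $\Pi(t)-\Pi(2)$ when $t\ge t_{\rm opt}+\varepsilon$ and $0<\varepsilon\le1$. At $t=2$ we have $\gamma\ge y^TM_2x/2\ge1/2$. At $t$, multiplying the optimality condition by $x_{\rm opt}$ gives

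$$
\theta\ge y^TM_tx_{\rm opt}\ge\varepsilon\,y^Te\ge\varepsilon\gamma/\kappa .
$$

To bound $U(t)$, let $\tau=\varepsilon/(4\kappa)$ and $\hat x=(1-\tau)x_{\rm opt}+\tau x[2]$. Then $c^T\hat x=1$, $\hat x-\tau x[2]\in H$, $\kappa B\hat x\succeq Bx[2]$, and

$$
M_t\hat x\succeq\tau M_2x[2]+\big((1-\tau)\varepsilon-2\tau\kappa\big)e\succeq\tau M_2x[2].
$$

Hence $U(t)-U(2)\le m\ln(1/\tau)+m\,m_K\ln\kappa$. Together these estimates give

$$
\Pi(t)-\Pi(2)=O\big(\sqrt m\,(m_K\ln2\kappa+\ln(m/\varepsilon))\big).
$$

By (5.2) and (5.3), the left side is at least $N/250$ after $N$ iterations. Since $\rho(\bar x)\le t$, we may take $\varepsilon=\rho(\bar x)-t_{\rm opt}$ whenever this number is positive. The theorem follows. $\square$

## 6. An example

The following example shows that (1.4) cannot be obtained from a better estimate of the length of the classical path of centers.

Let $p$ be even and $\kappa\ge1+4p^2$. In (1.3), take

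$$
\mathcal S=[0,1]^p,\qquad b_j(u)=1+(\kappa-1)u_j,\qquad a_j(u)=\frac jp(\kappa-1)u_j .
$$

Then $t_{\rm opt}=0$, and the standard barriers have $m=3p$ and $\chi=1$. For any fixed weights $w_1,w_3\ge1$ and $w_2\ge0$, let $u(t)$ minimize

$$
-\sum_{j=1}^p\Big(w_1\ln\big(u_j(1-u_j)\big)+w_2\ln b_j(u)+w_3\ln\big(tb_j(u)-a_j(u)\big)\Big). \tag{6.1}
$$

**Proposition 6.1.** *In the local norms of (6.1), the curve $u(t)$, $1/2\le t\le1$, has length at least $(p/4)\ln(\kappa-1)$.*

*Proof.* The function (6.1) is separable, and $tb_j-a_j=t+(\kappa-1)(t-j/p)u_j$. Let $p/2<j\le p$. At $t=j/p$ this expression is constant in $u_j$, while $b_j$ is increasing. Hence $u_j(t)\ge1/2$. At $t=(j-1)/p$, feasibility forces $u_j(t)<p/(\kappa-1)$.

The local norm of $\dot u$ is at least $|\dot u_j|/u_j$. So the part of the curve between these two values of $t$ has length at least $\ln((\kappa-1)/(2p))\ge\frac12\ln(\kappa-1)$. Summing over the $p/2$ parts gives the claim. $\square$

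Tracing this curve in pieces of bounded length takes $\Omega(m\log\kappa)$ steps just to reduce $t$ from $1$ to $1/2$. Algorithm 3.2 reaches accuracy $1/\kappa$ on the same problem in $\sqrt m\,(\log\kappa)^{1+o(1)}$ steps.

## 7. Concluding remarks

Under condition (1.2), generalized fractional programs can be solved with the same dependence on the barrier parameter and on the accuracy as convex programs, apart from the factor $\omega=(\log\chi\kappa)^{o(1)}$. The guarantee concerns the objective value of a feasible point, and it comes with the certified lower bound $\min I_i$.

We have not removed $\omega$ altogether. It is bounded when $\chi\kappa$ is bounded, and Theorem 5.2 avoids it once $\log(1/\varepsilon)$ exceeds $m_K\log2\kappa+\log m$. Whether $O(\sqrt m\log(2\kappa/\varepsilon))$ steps suffice for all $\kappa$ and $\varepsilon$ remains open. The constants were chosen to keep the proofs short, and we make no claim about practical performance.
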